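# THE FAILURE OF EXACT SHIFTS IN A K-STEP ARNOLDI METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicitly restarted Arnoldi method is usually run with exact shifts, that is, with unwanted Ritz values as the roots of the polynomial filter. The known examples of its failure use special starting vectors. We show, in exact arithmetic, that neither a random start nor normality of the matrix prevents failure. For every storage bound $m$ there is a real normal matrix whose dominant eigenvector is filtered out at a geometric rate. This happens for every starting vector with no zero eigencomponent and for every rule for choosing the shifts among the Ritz values. For the usual rules, with a fixed number of retained values, the order of the matrix and the reciprocal of its eigenvalue gap are polynomial in $m$. Next, fix the numbers $k$ of retained values and $p$ of shifts. For a random normal matrix with independent Gaussian or uniform eigenvalues in the plane, with probability tending to one as the order grows, there is no such starting vector from which the retained Ritz values converge to the $k$ rightmost eigenvalues. Finally, for every $k$ and $p$ there is an open set of real matrices on which the usual iteration stagnates forever from all but a prescribed small fraction of starting vectors.

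**Key words:** Arnoldi method, implicit restarting, exact shifts, polynomial filter, normal matrices, logarithmic potential.

**AMS subject classification:** 65F15, 42C05, 31A15

## 1. Introduction.

A few eigenvalues of a large nonsymmetric matrix are commonly computed with the implicitly restarted Arnoldi method of Sorensen [18]. The method extends a $k$-step Arnoldi factorization by $p$ steps and then contracts it by applying $p$ shifts. With *exact shifts*, the $k$ most wanted Ritz values are retained and the other $p$ are the shifts. This is the default in ARPACK [14], and it is equivalent to the Krylov–Schur method [20].

Two convergence theorems are proved in [18]. One covers general matrices and a fixed filter. The other covers exact shifts and symmetric matrices, under a nondeflation hypothesis. Exact shifts for nonsymmetric matrices were left open. It is natural to hope that they converge for almost every starting vector, at least if the matrix is normal or generic. We show that this is false. Exact arithmetic is assumed throughout.

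The cause is related to the flatness of the exact shift filters, which was observed in [18, §7]. Informally, when the outer eigenvalues lie near a circle, the shifts collect at its center. The iteration then behaves like the power method about that center, whichever eigenvalues were requested. A wanted eigenvalue just inside the circle is damped.

Section 2 writes the iteration in terms of one monic polynomial and estimates the effect of a single Arnoldi step. Section 3 uses this estimate to count the shifts that fall near the wanted end of the spectrum. The three main results follow.

- In Section 4 we construct, for each $m$, a real normal matrix with a simple eigenvalue that is strictly largest in both modulus and real part. From any starting vector with no zero eigencomponent, every exact shift strategy using Krylov spaces of dimension at most $m$ loses its eigenvector geometrically. The strategy may vary $k$ and $p$ and may select Ritz values in any way. The eigenvalue gap is $2^{-O(m^2)}$ for arbitrary strategies, and $m^{-O(1)}$ for the usual ones with fixed $k$ and $p$.
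- In Section 5 we show that, for fixed $k$ and $p$, failure is typical of large normal matrices whose eigenvalues are independent and either complex Gaussian or uniform in a disk. With probability tending to one, the $k$ retained Ritz values cannot converge to the $k$ rightmost eigenvalues from any starting vector with no zero eigencomponent. They also cannot for a large cyclic shift.
- In Section 6 we give, for every fixed $k$ and $p$, an open set of real matrices with a gap of order $p^{-2}$. On this set the usual iteration keeps its residual norm at least $1/2$ forever, with probability as close to one as desired over the starting vector.

That exact shifts can fail was discovered by Embree [9], who chose nonnormal matrices and starting vectors so that a shift falls exactly on the wanted eigenvalue. Bujanović [5] gave a failure for a normal matrix and a particular starting vector. Duintjer Tebbens and Meurant [8] showed that any Ritz values can be prescribed in the Arnoldi process. In our examples no shift hits the wanted eigenvalue and the starting vector is not tuned. Convergence bounds for given filters appear in [3, 4], and sufficient conditions for exact shifts in [6]. Related open problems are recorded in [1, §3.3].

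Restarting with *all* Ritz values as shifts is studied in connection with Forsythe's conjecture in [7, 10, 11]. Weighted sums of logarithms of eigencomponents, which we use, also appear in [10]. The result of Section 6 is analogous to the theorem of Batterson and Smillie [2] that Rayleigh quotient iteration fails on an open set.

## 2. The Iteration in Polynomial Form.

Fix a matrix $A$, a unit vector $v$ and an integer $m\ge2$. At each stage the method holds a $d$-step factorization $AV=VH+re_d^T$. Its starting vector is a multiple of $v_1=\Psi(A)v$, where $\Psi$ is the monic polynomial whose zeros are the shifts applied so far. Let $\mathcal K=\mathcal K_d(A,v_1)$ be the range of $V$, and let $\Phi$ be the characteristic polynomial of $H$.

By [18, Theorem 2.7], $\Phi$ is the monic polynomial of degree $d$ that minimizes $\|\Phi(A)v_1\|$. Equivalently, $\Phi(A)v_1\perp\mathcal K$. The Ritz vector for a zero $\theta$ of $\Phi$ is $q(A)v_1$ with $q=\Phi/(z-\theta)$.

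Initially $d=0$ and $\Phi=\Psi=1$. Two operations are available.

1. An *Arnoldi step* increases $d$ by one, keeps $\Psi$, and replaces $\Phi$ by the next polynomial $\Phi_+$.
2. An *exact shift* selects a zero $\mu$ of $\Phi$, replaces $\Psi$ by $(z-\mu)\Psi$, and decreases $d$ by one.

In the second operation $\mathcal K$ shrinks to a subspace of itself. Hence the new $\Phi$ is $\Phi/(z-\mu)$, as in [18, Lemma 3.10].

A *run with storage $m$* is any sequence of these operations with $d\le m$. This includes dynamic thick restarting [19] and randomized selection. The *$(k,p)$ iteration*, with $k,p\ge1$, takes $k$ steps and then repeats a *cycle* of $p$ steps followed by $p$ exact shifts. The rules LR and LM retain the $k$ Ritz values of largest real part and of largest modulus, respectively. Ties are broken arbitrarily, and complex arithmetic is used if a conjugate pair is split. Replacing $A$ by a nonzero multiple of $A+cI$ transforms the Ritz values in the same way and does not change the possible subspaces $\mathcal K$.

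An exact shift does not change the product $\Phi\Psi$. After $N$ Arnoldi steps we may therefore put

$$R_N=\Phi\Psi,\qquad E_N=\|R_N(A)v\|,\qquad \beta_N=E_N/E_{N-1}. \tag{2.1}$$

The polynomial $R_N$ is monic of degree $N$. Its zeros are the past shifts together with the current Ritz values. The number $\beta_N$ is $\|r\|$ just after step $N$.

A *vertex* will mean an extreme point of the convex hull of the spectrum.

**LEMMA 2.2.** *Let $A$ be normal with $\|A\|\le1$, and let $v$ have nonzero components in the eigenspaces of more than $m$ vertices. In any run with storage $m$, every $E_N$ is positive, no Ritz value is a vertex, and all Ritz values lie in the open unit disk.*

*Proof.* As long as no vertex has been a shift, $v_1$ keeps these components. A nonzero polynomial of degree $j$ annihilates at most $j$ of them. Thus $E_N>0$, and each Ritz vector has components for at least two distinct eigenvalues. Its Rayleigh quotient is then a proper convex combination of these, so it is neither a vertex nor a point of the unit circle. Induction completes the proof. □

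The next lemma is the basic estimate. For unitary matrices it follows from the Szegő recurrence, which underlies the isometric Arnoldi process [12].

**LEMMA 2.3.** *Suppose that $\|A-cI\|\le\rho$ and $|z-c|\ge\rho$. Consider an Arnoldi step with ratio $\beta$ in (2.1), and assume $\Phi(z)\ne0$. Then*

$$\left|\frac{\Phi_+(z)}{\Phi(z)}-(z-c)\right|^2\le\rho^2-\beta^2 .$$

*Proof.* We may take $c=0$. Put $\kappa=\Phi_+(z)/\Phi(z)$. Then $\Phi_+(\zeta)-\kappa\Phi(\zeta)=(\zeta-z)q(\zeta)$ with $q$ monic of degree $d$. Write $q(A)v_1=y+\Phi(A)v_1$ with $y\in\mathcal K$. We obtain

$$Aq(A)v_1=zy+(z-\kappa)\Phi(A)v_1+\Phi_+(A)v_1 .$$

The three terms are mutually orthogonal. With $E=\|\Phi(A)v_1\|$ this gives

$$|z|^2\|y\|^2+|z-\kappa|^2E^2+\beta^2E^2\le\rho^2(\|y\|^2+E^2).$$

Since $|z|\ge\rho$, the result follows. □

For the rest of this section and in Section 3, assume the hypotheses of Lemma 2.2. Then $0<\beta_j\le1$. Define

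$$\ell_j=-\log\beta_j^2,\qquad a_j=(1-\beta_j^2)^{1/2},\qquad b_j=-\log(1-a_j),\qquad S_N=\sum_{j\le N}b_j .$$

Since $b_j=\ell_j+\log(1+a_j)$, we have

$$a_j\le\sqrt{\ell_j},\qquad a_j\le b_j\le\ell_j+\sqrt{\ell_j},\qquad \log E_N=-\tfrac12\sum_{j\le N}\ell_j. \tag{2.4}$$

Lemma 2.3 gives $|\Phi_+/(z\Phi)-1|\le a_j$ on the unit circle at step $j$. Hence

$$\left|\log\frac{\Phi_+(z)}{z\Phi(z)}\right|\le b_j\quad(|z|=1),\qquad |\Phi_+(z)-z\Phi(z)|\le2^ma_j\quad(|z|\le1), \tag{2.5}$$

where the second bound uses the maximum principle. Thus a step that hardly reduces $E_N$ does little more than add a zero at the origin.

**LEMMA 2.6.** *Let $G$ be entire with $G(0)=0$, and put $\|G'\|=\max_{|z|\le1}|G'(z)|$. Step $j$ changes the sum of $G$ over the Ritz values by at most $\|G'\|b_j$. Consequently the sum of $G$ over the zeros of $R_N$ has modulus at most $\|G'\|S_N$.*

*Proof.* By the argument principle and an integration by parts, the change is

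$$-\frac1{2\pi i}\oint_{|z|=1}G'(z)\log\frac{\Phi_+(z)}{z\Phi(z)}\,dz .$$

Apply (2.5). □

## 3. Shifts Near the Edge of the Spectrum.

New Ritz values tend to appear near the origin. We show that they cannot be carried to the edge of the disk and used there as shifts unless $S_N$ grows in proportion. For $M\ge2$ put $Z_M=\{z:\operatorname{Re}z>1-1/M\}$. The property required is that, at every stage,

$$\#\{\text{shifts applied so far that lie in }Z_M\}\le M S_N . \tag{3.1}$$

If (3.1) holds for one value of $M$, it holds for all larger values.

**LEMMA 3.2.** *Every run with storage $m$ satisfies (3.1) with $M=6m^22^{m(m+4)}$.*

*Proof.* Put $\rho_i=2^{-i-1}$. For the multiset $X$ of current Ritz values define

$$W(X)=\max_{Y\subseteq X}\Big(\sum_{\theta\in Y}\log|\theta|-\sum_{i=1}^{|Y|}\log\rho_i\Big).$$

The empty set is allowed, so $0\le W\le2m^2$, and $W=0$ initially.

An exact shift cannot increase $W$. A shift with $|\mu|\ge\frac12$ decreases it by at least $\log2$. Indeed, adjoining $\mu$ to a maximizer $Y$ for $X\setminus\{\mu\}$ adds $\log(|\mu|/\rho_{|Y|+1})\ge\log2$.

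Now consider step $j$, leading from $X$ to $X_+$. Let $Y$ be a maximizer for $X_+$, with $|Y|=i$. Neither deleting nor adjoining a point improves $Y$. Hence the points of $Y$ have modulus at least $\rho_i$, and the other points of $X_+$ have modulus at most $\rho_i/2$. On the circle $|z|=3\rho_i/4$ we therefore have $|\Phi_+|\ge2^{-m(m+3)}$. By (2.5),

$$|z\Phi/\Phi_+-1|\le\kappa:=2^{m(m+4)}a_j$$

on that circle.

Suppose $\kappa\le\frac12$. By Rouché's theorem, $\Phi$ has exactly $i$ zeros outside the circle. By Jensen's formula, the sum of the logarithms of their moduli is at least $\sum_{Y}\log|\theta|-2\kappa$. Thus $W(X_+)\le W(X)+2\kappa$. If $\kappa>\frac12$, then $W(X_+)\le2m^2\le4m^2\kappa$.

In either case the step increases $W$ by at most $4m^22^{m(m+4)}b_j$. Summing these increases bounds the number of shifts with $|\mu|\ge\frac12$, and these include all shifts in $Z_M$. □

The usual selection rules admit a much smaller constant.

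**LEMMA 3.3.** *Let $k+p\le m$. Suppose that the $(k,p)$ iteration retains the Ritz values with largest $\operatorname{Re}\theta$, or those with largest $|\theta+2|$. Then (3.1) holds with $M=81m^4$.*

*Proof.* Suppose a cycle has a shift in $Z_M$. Before its shifts are applied, at least $k+1$ Ritz values satisfy $\operatorname{Re}\theta>1-2/M$. For the second rule this follows from $|\theta+2|>3-1/M$ and $|\theta+2|^2\le5+4\operatorname{Re}\theta$. These values satisfy

$$|1-\theta|\le(2-2\operatorname{Re}\theta)^{1/2}\le 2/(9m^2).$$

Let $G(z)=2\sum_{j=1}^{3m-1}(1-\frac j{3m})z^j$. The function $F=1+\operatorname{Re}G$ is the harmonic extension of the Fejér kernel. Thus $0\le F\le3m=F(1)$ on the disk, and $\|G'\|\le3m^2$. At each of the $k+1$ values just found, $F\ge3m-\frac23$.

The sum of $\operatorname{Re}G$ over the Ritz values is at most $k(3m-1)$ at the start of the cycle. After its $p$ steps the sum is at least $(k+1)(3m-\frac23)-m$. The increase is at least $m$, so by Lemma 2.6 the $b_j$ of this cycle sum to at least $1/(3m)$. The cycle has fewer than $m$ shifts. Hence the left side of (3.1) is at most $3m^2S_N$. □

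## 4. Loss of the Dominant Eigenvector.

For small $\delta>0$ let

$$\Gamma=\{e^{it}:\delta\le t\le2\pi-\delta\},\qquad\lambda=1-\delta^2/4 .$$

The unwanted eigenvalues will lie on $\Gamma$. The wanted eigenvalue $\lambda$ is inside the unit circle, but it is to the right of $\Gamma$. For $\delta\le1$ and $z\in\Gamma$,

$$\lambda-\operatorname{Re}z\ge\delta^2/5,\qquad(\lambda+2)^2-|z+2|^2\ge\delta^2/3 . \tag{4.1}$$

We need some standard potential theory [15, Chapter 4], [16, Chapter II]. Let $g(z,w)$ be the Green function of the complement of $\Gamma$ in the Riemann sphere. It is nonnegative and symmetric, and it vanishes continuously on $\Gamma$. Let $\nu_\infty$ and $\nu_\lambda$ be the harmonic measures of $\infty$ and $\lambda$. These are probability measures on $\Gamma$ without atoms. For finite $z\notin\Gamma\cup\{\lambda\}$,

$$\begin{aligned}\int\log|\zeta-z|\,d\nu_\infty(\zeta)&=g(z,\infty)+\log\cos(\delta/2),\\ \int\log|\zeta-z|\,d\nu_\lambda(\zeta)&=\log|z-\lambda|+g(z,\lambda)-g(\lambda,\infty).\end{aligned} \tag{4.2}$$

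The Green function with pole at infinity is

$$g(z,\infty)=\log\left|\frac{z+1+\sqrt{(z-e^{i\delta})(z-e^{-i\delta})}}{2\cos(\delta/2)}\right| ,$$

where the root behaves like $z$ at infinity. For small $\delta$ it follows that

$$g(z,\infty)\le2\delta\qquad\text{if }|z|\le1,\ |z-1|\le2\delta. \tag{4.3}$$

Define

$$\nu=(1-\delta)\nu_\infty+\delta\nu_\lambda,\qquad U(z)=\int\log|\zeta-z|\,d\nu(\zeta),\qquad u(z)=U(z)-\delta\log|z-\lambda| .$$

The number $u(\mu)$ compares the effect of a shift $\mu$ on the unwanted components with its effect on the wanted one. Put $h=(1-\delta)g(\cdot,\infty)+\delta g(\cdot,\lambda)\ge0$. By (4.2),

$$u=\gamma+h-h(0),\qquad\gamma:=u(0)=-\delta\log\lambda\ge\delta^3/4 . \tag{4.4}$$

Setting $z=0$ in (4.2) and using (4.3) gives $h(0)\le4\delta^2$.

We also have $U\ge-1$ on the open unit disk when $\delta$ is small. Indeed, $\operatorname{dist}(\lambda,\Gamma)\ge\delta/2$, so each $z$ is at distance at least $\delta/4$ from $\lambda$ or from $\Gamma$. In either case the second integral in (4.2) is at least $\log(\delta/4)-2\delta$. The first is at least $\log\cos(\delta/2)$.

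The following lemma bounds $u$ from below by terms that Lemma 2.6 and (3.1) control.

**LEMMA 4.5.** *There is an absolute constant $c_0>0$ with the following property. If $M\ge2$ and $\delta\le c_0M^{-9}$, then there are an entire function $G$ with $G(0)=0$ and a number $\kappa\ge\|G'\|$ such that $\kappa(M+1)\le\delta^{3/2}/8$ and*

$$u(z)\ge\gamma/2+\operatorname{Re}G(z)-\kappa\mathbf 1_{Z_M}(z)\qquad(|z|<1,\ z\ne\lambda).$$

*Proof.* Put $\Lambda=\log(1/\delta)$. All implied constants are absolute.

Restrict $h$ to the closed unit disk, and extend it to $|z|>1$ by $\tilde h(z)=-h(1/\bar z)$. Since $h$ vanishes on $\Gamma$, the reflection principle shows that $\tilde h$ is harmonic for $|z-1|>\delta$, including at infinity.

Let $|z-1|=2\delta$, and let $z'$ be whichever of $z$ and $1/\bar z$ lies in the closed disk. Then $|z'-1|\le2\delta$ and $|z'-\lambda|\ge\delta$. By (4.2) and (4.3), $g(z',\lambda)\le\log2+\Lambda+2\delta$. Hence $|\tilde h|\le3\delta\Lambda$ on this circle, and

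$$\tilde h(z)=\tilde h(\infty)+\operatorname{Re}\sum_{j\ge1}c_j(1-z)^{-j},\qquad|c_j|\le6\delta\Lambda(2\delta)^j ,$$

outside it. With $L=2M\Lambda$, define

$$f(z)=\sum_{j=1}^2c_j\big((1-z)^{-j}-1\big),\qquad G(z)=f(z)\big(1-e^{-L(1-z)}\big)^2 .$$

Then $G$ is entire and $G(0)=0$.

Let $z$ be in the disk but not in $Z_M$. Then $|1-z|\ge1/M$ and $|e^{-L(1-z)}|\le\delta^2$. Therefore

$$h(z)-h(0)=\operatorname{Re}f(z)+O(\delta^4\Lambda M^3)=\operatorname{Re}G(z)+O(\delta^4\Lambda M^3).$$

For small $c_0$ the error is at most $\delta^3/8\le\gamma/2$, and (4.4) gives the inequality at $z$.

For $|z|\le1+1/L$ we have $|1-e^{-L(1-z)}|\le\min(eL|1-z|,\,1+e)$. Thus $G=O(\delta^2\Lambda L^2)$ there, and Cauchy's estimate gives $\|G'\|=O(\delta^2\Lambda^4M^3)$. Put $\kappa=\|G'\|+h(0)$. In $Z_M$ the inequality follows from $u\ge\gamma-h(0)$ and $|G|\le\|G'\|$.

Finally,

$$\kappa(M+1)\delta^{-3/2}=O(\delta^{1/2}\Lambda^4M^4)=O(c_0^{4/9}\delta^{1/18}\Lambda^4),$$

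which is at most $\frac18$ for small $c_0$. □

Divide $\Gamma$ into $n$ consecutive arcs of $\nu$-measure $1/n$, and let $z_i$ bisect the measure of the $i$-th arc. These points are symmetric about the real axis. Let $A$ be a real normal matrix with the simple eigenvalues $\lambda,z_1,\dots,z_n$ and unit eigenvectors $x,x_1,\dots,x_n$. All of these eigenvalues are vertices.

**THEOREM 4.6.** *Let $M\ge2$, $\delta\le c_0M^{-9}$ and $n\ge32m\delta^{-3/2}$. Let $v$ be a unit vector such that*

$$\sigma:=\sqrt n\prod_{i=1}^n|x_i^*v|^{1/n}>0 .$$

*Then at every stage of any run with storage $m$ that satisfies (3.1),*

$$\cos\angle(x,\mathcal K)\le2^m|x^*v|\,\big(e^{3m}/\sigma\big)^{1/\delta}\,e^{-\delta^2N/16}.$$

*Proof.* Lemma 2.2 applies. At least $N-m$ zeros of $R_N$ are shifts $\mu$, and at most $m$ are current Ritz values $\theta$. We have

$$\int\log|R_N|\,d\nu-\delta\log|\Psi(\lambda)|=\sum_\mu u(\mu)+\sum_\theta U(\theta).$$

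Apply Lemma 4.5 to the first sum and $U\ge-1$ to the second. By Lemma 2.6, $\sum_\mu\operatorname{Re}G(\mu)\ge-\kappa S_N-m\kappa$. Together with (3.1), this gives

$$\int\log|R_N|\,d\nu-\delta\log|\Psi(\lambda)|\ge N\gamma/2-3m-\kappa(M+1)S_N . \tag{4.7}$$

Next we replace the integral by an average over the eigenvalues. On the unit circle, $\log|R_N|$ is the sum over the $N$ steps of the functions $\log|\Phi_+/\Phi|$. The $j$-th of these lies in $[-b_j,b_j]$ by (2.5). Unless it is constant, it takes each value at most $2m$ times, since $|\Phi_+|^2-c|\Phi|^2$ is a trigonometric polynomial of degree at most $m$. Its total variation is thus at most $4mb_j$. Hence

$$\frac1n\sum_i\log|R_N(z_i)|\ge\int\log|R_N|\,d\nu-\frac{4m}nS_N .$$

Since $E_N^2\ge\sum_i|x_i^*v|^2|R_N(z_i)|^2$, the arithmetic-geometric mean inequality gives

$$\log E_N\ge\log\sigma+\int\log|R_N|\,d\nu-\frac{4m}nS_N . \tag{4.8}$$

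Put $\kappa'=\kappa(M+1)+4m/n\le\delta^{3/2}/4$. Combining (4.7), (4.8) and (2.4), we find

$$\delta\log\frac{|\Psi(\lambda)|}{E_N}\le3m-\log\sigma-\frac{N\gamma}2+\sum_{j\le N}\Big(\kappa'b_j-\frac{1-\delta}2\ell_j\Big).$$

Each term of the sum is at most $\kappa'\sqrt{\ell_j}-\ell_j/4\le\kappa'^2\le\delta^3/16$, while $\gamma/2\ge\delta^3/8$. Therefore

$$|\Psi(\lambda)|/E_N\le(e^{3m}/\sigma)^{1/\delta}e^{-\delta^2N/16}.$$

It remains to pass from $\Psi(\lambda)$ to the whole subspace. An orthogonal basis of $\mathcal K$ consists of the vectors $\Phi_j(A)v_1$, $0\le j<d$, where $\Phi_j$ is the $j$-th monic Arnoldi polynomial for $v_1$. Each has norm at least $E_N$, because $\|A\|\le1$. The zeros of $\Phi_j$ lie in the unit disk, so

$$|x^*\Phi_j(A)v_1|\le2^j|\Psi(\lambda)|\,|x^*v| .$$

Summing squares gives $\cos\angle(x,\mathcal K)\le2^m|x^*v|\,|\Psi(\lambda)|/E_N$. □

**COROLLARY 4.9.** *For every $m\ge2$ there is a real normal matrix of norm less than $3$ with the following properties. It has a simple eigenvalue that is strictly largest in both real part and modulus, with gaps at least $2^{-O(m^2)}$. For every starting vector with no zero eigencomponent and every run with storage $m$, the cosine of the angle between its eigenvector and $\mathcal K$ tends to zero geometrically in $N$.*

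*If the runs are restricted to $(k,p)$ iterations with $k+p\le m$ and rule LR or LM, the order of the matrix and the reciprocals of the gaps may be taken polynomial in $m$.*

*Proof.* Take $A+2I$, with $\delta=c_0M^{-9}$ and $n=\lceil32m\delta^{-3/2}\rceil$. Use (4.1), and take $M$ from Lemma 3.2 or Lemma 3.3. □

*Remark 1:* The power method converges for $A+2I$ from all of these starting vectors. Exact shifts lose $x$ even if $v$ is arbitrarily close to it.

*Remark 2:* Fix $m$ and $\delta$, let $v$ be uniform on the real unit sphere, and let $n\to\infty$. The law of large numbers keeps $\sigma$ away from zero in probability, while $x^*v\to0$. Thus the supremum of $\cos\angle(x,\mathcal K)$ over all stages of all the runs in Theorem 4.6 tends to zero in probability. With high probability, no stopping rule can then extract an approximation to $x$ from $\mathcal K$.

## 5. Typical Normal Matrices.

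The spectrum in Section 4 was designed for the proof. We now show that a weaker form of failure needs no design.

In this section $k$ and $p$ are fixed, $m=k+p$, and the selection rule is arbitrary. After $t$ cycles, denote the values of $\Phi$, $\Psi$ and $E_N$ by $\phi_t$, $\Psi_t$ and $E^{(t)}$. Let $\psi_t$ be the monic filter of the next cycle. Its $p$ steps produce the characteristic polynomial $\phi_{t+1}\psi_t$. If $L_t$ is the sum of their $\ell_j$, then $E^{(t+1)}=E^{(t)}e^{-L_t/2}$.

Call an eigenvalue *exposed* if it lies on the boundary of a closed disk of radius at most $2$ that contains the spectrum. Exposed eigenvalues are vertices.

**THEOREM 5.1.** *There is $\epsilon=\epsilon(k,p)\in(0,\frac12]$ with the following property. Let $A$ be normal with $\|A\|\le1$. Let $K$ be a set of exposed eigenvalues of modulus at least $e^{-s}$, where $s\ge0$, such that every point of the unit circle is within $\epsilon$ of $K$. Let $v$ have a nonzero component in the eigenspace of each point of $K$.*

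*Suppose that the retained Ritz values converge, and that their limits lie outside $K$ and have modulus greater than $\frac12$. Then no limit is a vertex $\lambda$ with $|\lambda|\le e^{-s/\epsilon}$.*

*Proof.* For small $\epsilon$ the set $K$ has more than $m$ points, so Lemma 2.2 applies. Suppose that $\lambda$ is such a limit. Put $y_t(z)=\log|\psi_t(z)/z^p|$. We shall find a probability measure $\nu$ on $K$ such that

$$\int y_t\,d\nu-\epsilon y_t(\lambda)\ge-L_t/4\qquad\text{for all large }t . \tag{5.2}$$

Until (5.2) is established, constants depend only on $k$ and $p$.

*Cycles with small $L_t$.* Summing the second bound in (2.5) over a cycle gives

$$|\phi_{t+1}\psi_t-z^p\phi_t|\le2^m\sqrt{pL_t}\qquad(|z|\le1).$$

Modulo $z^p$, the polynomial on the left equals $\phi_{t+1}\cdot(\psi_t-z^p)$. For large $t$ the zeros of $\phi_{t+1}$ have modulus at least $\frac12$, so the first $p$ Taylor coefficients of $1/\phi_{t+1}$ are bounded. Hence the coefficients of $\psi_t-z^p$ are $O(\sqrt{L_t})$.

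Thus $q_t=\psi_t/z^p-1$ is a polynomial in $1/z$ of degree at most $p$, without constant term, and $q_t=O(\sqrt{L_t})$ for $|z|\ge\frac12$. Expanding the logarithm, we find $L_*>0$ such that

$$|y_t-\operatorname{Re}(q_t-q_t^2/2)|\le L_t/8\qquad(|z|\ge\tfrac12,\ L_t\le L_*). \tag{5.3}$$

*The measure.* Choose $\rho\in(0,\frac1{8p}]$ with $p\rho(1+3p)\le L_*/16$. Map each point of the unit circle to a nearest point of $K$, and let $\nu_0$ be the image of normalized arc length.

Consider the functions $1$, $\operatorname{Re}z^{-i}$ and $\operatorname{Im}z^{-i}$, $1\le i\le2p$. Their Gram matrix in $L^2(\nu_0)$ is within $O(\epsilon)$ of their Gram matrix for arc length, which is diagonal and nonsingular. Also $\int z^{-i}d\nu_0=O(\epsilon)$. Hence there is a real combination $f$ of these functions, of size $O(\epsilon)$, for which $\nu=(1+f)\nu_0$ is a probability measure with

$$\int z^{-i}\,d\nu=\epsilon\lambda^{-i}\qquad(1\le i\le2p). \tag{5.4}$$

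For $L_t\le L_*$, (5.2) follows at once from (5.3) and (5.4).

Normalized arc length gives measure at most $\rho/2$ to a disk of radius $\rho$. It gives integral zero to $\log|z-\mu|$ when $|\mu|\le1$. So if $\epsilon$ is small enough, then for all $|\mu|\le1$,

$$\nu\{z:|z-\mu|<\rho\}\le\rho,\qquad\int\log\max(|z-\mu|,\rho)\,d\nu\ge-\rho . \tag{5.5}$$

We also require $2p\epsilon\le L_*/16$.

*Cycles with $L_t>L_*$.* At an exposed eigenvalue, Lemma 2.3 gives $|\Phi_+/\Phi|\ge\beta^2/4$. Therefore $|\phi_{t+1}\psi_t/\phi_t|\ge4^{-p}e^{-L_t}$ on $K$. Since $\phi_t/\phi_{t+1}\to1$ on $K$, we have $\log|\psi_t|\ge-L_t-2p$ on $K$ for large $t$.

Compare $\log|\psi_t(z)|$ with the sum of $\log\max(|z-\mu|,\rho)$ over the zeros $\mu$ of $\psi_t$. By (5.5) the two agree except on a set of $\nu$-measure at most $p\rho$, and the second is at most $p$. Thus

$$\int y_t\,d\nu\ge\int\log|\psi_t|\,d\nu\ge-p\rho-p\rho(L_t+3p).$$

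Also $y_t(\lambda)\le p\log3\le2p$. The choices of $\rho$ and $\epsilon$ now give (5.2).

*Conclusion.* From here on, $C$ may depend on the run but not on $t$. By hypothesis,

$$\int\log|z|\,d\nu-\epsilon\log|\lambda|\ge0 .$$

Summing (5.2) therefore yields

$$\int\log|\Psi_t|\,d\nu-\epsilon\log|\Psi_t(\lambda)|\ge\tfrac12\log E^{(t)}-C .$$

On $K$ the limit of $\phi_t$ does not vanish, so $\log|\Psi_t|\le\log E^{(t)}+C$ there for large $t$. Since $E^{(t)}\le1$ and $\epsilon\le\frac12$, it follows that

$$|\Psi_t(\lambda)|\le CE^{(t)} .$$

Let $\theta_t\to\lambda$ be a zero of $\phi_t$, with Ritz vector $w_t=(\phi_t/(z-\theta_t))(A)\Psi_t(A)v$. Then $\|(A-\theta_tI)w_t\|=E^{(t)}$. The Rayleigh quotient of $w_t$ tends to the vertex $\lambda$, so $w_t/\|w_t\|$ approaches the eigenspace of $\lambda$. This implies $E^{(t)}/\|w_t\|\to0$. It also implies that, for large $t$, $\|w_t\|$ is at most twice the component of $w_t$ in that eigenspace. Hence $\|w_t\|\le2^k|\Psi_t(\lambda)|\le CE^{(t)}$, a contradiction. □

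**COROLLARY 5.6.** *Let $P$ be the cyclic shift of order $n\ge n_0(k,p)$, and let $v$ have no zero Fourier coefficient. The $k$ retained Ritz values do not all converge to eigenvalues of $P$.*

*Proof.* If they did, apply Theorem 5.1 with $s=0$ and with $K$ the set of eigenvalues that are not limits. □

The same conclusion holds for the periodic upwind difference matrix $P-I$ and for the lazy random walk $(I+P)/2$.

**THEOREM 5.7.** *Fix $k$ and $p$. Let $A$ be a normal matrix whose $n$ eigenvalues are independent and either uniform in the unit disk or standard complex Gaussian. With probability tending to one as $n\to\infty$, the following holds. For every starting vector with no zero eigencomponent and every selection rule, the retained Ritz values do not converge to the $k$ rightmost eigenvalues.*

*Proof.* Scale $A$ to have norm one, and order the moduli of the eigenvalues as $1=\rho_1\ge\rho_2\ge\cdots$. The corresponding arguments are independent, uniform, and independent of the moduli. For fixed $j$, $\rho_j\to1$ in probability.

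Let $T_1<T_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$. The squared moduli before scaling are uniform or exponential variables. By the usual limit laws for their extremes, for fixed $I>J>1$ the ratio $\log\rho_I/\log\rho_J$ converges in distribution to

$$\frac{T_I-T_1}{T_J-T_1}\qquad\text{or}\qquad\frac{\log(T_I/T_1)}{\log(T_J/T_1)},$$

respectively. Both tend to infinity almost surely as $I\to\infty$.

Let $\eta>0$. Choose $J>1$ so that the first $J$ arguments are $\epsilon/2$-dense in the circle with probability at least $1-\eta$. Then choose $I$ so that the limiting ratio exceeds $1/\epsilon$ with probability at least $1-\eta$. Let $K$ consist of the first $J$ eigenvalues, and put $s=-\log\rho_J$.

With probability tending to one, each $z\in K$ is exposed by the disk with center $-z$ and radius $2|z|$. This disk contains all points of modulus at most $|z|$. It contains the other points of $K$ as soon as $\rho_J$ is close enough to one, since their arguments differ from that of $z$.

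The $k$-th largest real part tends to one in probability, because among sufficiently many leading eigenvalues there are, with high probability, $k$ with arguments near zero. The real parts of the first $I$ eigenvalues stay away from one in probability. So with probability tending to one, the $k$ rightmost eigenvalues have modulus greater than $\frac12$ and none is among the first $I$.

On all these events, the rightmost eigenvalue $\lambda$ is a vertex with $|\lambda|\le\rho_I\le e^{-s/\epsilon}$, and Theorem 5.1 applies. The events have joint probability at least $1-2\eta-o(1)$, and $\eta$ is arbitrary. □

The Gaussian case includes circulant matrices whose first row has independent standard complex Gaussian entries.

## 6. Stagnation on an Open Set.

The matrices considered so far are normal, and normality is destroyed by perturbation. We now construct an attracting state of the iteration, which persists under all small real perturbations.

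The Poisson measure on the unit circle with moments $2^{-|j|}$ has the monic orthogonal polynomials $z^{j-1}(z-\frac12)$, $j\ge1$. Szegő quadrature [13], [17, §2.2] gives a positive measure $\omega_*$ with the same moments for $|j|\le2p+1$. It is carried by the $2p+2$ distinct points of the circle at which

$$z^{2p+1}\frac{z-1/2}{1-z/2}=-1 .$$

The left side equals $1$ at $z=\pm1$, and its derivative has modulus at most $2p+4$ on the circle. The nodes therefore form $p+1$ conjugate pairs on the arc $\Gamma$ with $\delta=\pi/(2p+4)$. Conjugate nodes have equal weights. As before, put $\lambda=1-\delta^2/4$.

Consider probability measures $\omega$ on the nodes and $\lambda$ that are invariant under conjugation. For $\omega$ near $\omega_*$, the monic orthogonal polynomial of degree $p+1$ factors as

$$\chi_\omega=(z-\theta_\omega)\psi_\omega ,$$

with $\theta_\omega$ near $\frac12$ and $\psi_\omega$ near $z^p$. Let $T(\omega)$ be $|\psi_\omega|^2\omega$, normalized to have mass one. This is the effect of one cycle on the spectral measure when $k=1$.

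**LEMMA 6.1.** *There are arbitrarily small compact neighborhoods $\mathcal B$ of $\omega_*$, in this set of measures, that $T$ maps into their relative interior.*

*Proof.* The map $T$ fixes $\omega_*$. It is smooth near $\omega_*$ on the affine space of symmetric signed measures of mass one on the same points, and it preserves positivity.

First consider measures with no mass at $\lambda$. For $e\in\mathbb R^p$ put $q_e=z^p+\sum_{j=1}^pe_jz^{p-j}$, and let $\omega_e$ be the normalization of $|q_e|^2\omega_*$. At $z=e^{it}$ we have $|q_e|^2=1+2\sum_je_j\cos jt+O(\|e\|^2)$. The functions $\cos jt$, $0\le j\le p$, are independent on the $p+1$ pairs of nodes. Hence $e$ is a local coordinate for these measures.

Now $q_{-e}q_e=z^{2p}+O(\|e\|^2)$. For $0\le i\le p$ this gives

$$\int(z-\tfrac12)q_{-e}\,\bar z^{\,i}\,|q_e|^2\,d\omega_*=\int(z-\tfrac12)z^{p-i}\Big(1+\sum_je_jz^j\Big)d\omega_*+O(\|e\|^2).$$

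The last integral vanishes, since $\int(z-\frac12)z^l\,d\omega_*=0$ for $0\le l\le2p$. Thus $\psi_{\omega_e}=q_{-e}+O(\|e\|^2)$, and $T(\omega_e)=\omega_*+O(\|e\|^2)$.

The mass at $\lambda$ is multiplied by $\lambda^{2p}+o(1)$ as $\omega\to\omega_*$. The derivative of $T$ at $\omega_*$ is therefore block triangular, with spectral radius $\lambda^{2p}<1$. Small balls in a suitable norm give the result. □

**THEOREM 6.2.** *Let $k,p\ge1$ and $\eta>0$. There are an integer $n$, an open set $\mathcal U\subset\mathbb R^{n\times n}$ containing a normal matrix, and a set $\mathcal V$ of real unit vectors of normalized measure at least $1-\eta$, with the following properties.*

1. *For $A\in\mathcal U$, the $k$ rightmost eigenvalues are real and simple. They exceed the real parts of the others by at least $\frac13(p+2)^{-2}$.*
2. *For $A\in\mathcal U$ and $v\in\mathcal V$, the $(k,p)$ iteration with rule LR has $\|r\|\ge\frac12$ after every restart. One retained Ritz value always lies in $(0.4,0.6)$, whereas the $k$ wanted eigenvalues exceed $0.9$.*

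*The same run results from rule LM applied to $A+2I$.*

*Proof.* Write $\|\cdot\|_\omega$ for the norm of $L^2(\omega)$. At $\omega_*$ we have $\|\chi_\omega\|_\omega/\|\psi_\omega\|_\omega=\sqrt3/2$. Choose $\mathcal B$ in Lemma 6.1 so that, on $\mathcal B$, this ratio exceeds $\frac34$, the zeros of $\psi_\omega$ have modulus less than $0.05$, and $|\theta_\omega-\frac12|<0.05$.

Let $B_0$ be a real normal matrix with the simple eigenvalue $\lambda$, whose other eigenvalues are the nodes, with multiplicities nearly proportional to their weights in $\omega_*$. For a real unit vector $y$, let $\omega(y)$ be its spectral measure with respect to $B_0$. The set $\mathcal Y=\{y:\omega(y)\in\mathcal B\}$ is compact. The map

$$y\mapsto\psi_{\omega(y)}(B_0)y\,/\,\|\psi_{\omega(y)}(B_0)y\|$$

sends $\mathcal Y$ into its interior. By the law of large numbers, that interior has measure greater than $1-\eta$ if the multiplicities are large. Fix such a $B_0$.

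For large $\tau$ put

$$A_0=\operatorname{diag}(\tau,2\tau,\dots,(k-1)\tau)\oplus B_0 .$$

The first block is absent if $k=1$. Property 1 holds near $A_0$ by (4.1). Each real $A$ near $A_0$ can be written as

$$A=X(\operatorname{diag}(d_1,\dots,d_{k-1})\oplus B)X^{-1},$$

with real $X$, $d_i$ and $B$ that tend to $I$, $i\tau$ and $B_0$ as $A\to A_0$. Consider a starting vector $v_1=X(c,y)$ with $y\in\mathcal Y$ and all $c_i\ne0$. Put $\xi_i=1/(c_id_i^{p+1})$.

Let $w(z)=\prod_i(1-z/d_i)$, and let $l_i$ be the Lagrange basis polynomials for the points $d_i$. The real polynomials of degree $k+p$ with the same leading coefficient as $z^{p+1}w$ are exactly

$$f=w\chi+z^{p+1}\sum_i\xi_it_il_i,$$

where $\chi$ is real and monic of degree $p+1$ and $t\in\mathbb R^{k-1}$. For such $f$,

$$f(A)v_1=X\Big(t,\ w(B)\chi(B)y+\sum_i\xi_it_iB^{p+1}l_i(B)y\Big). \tag{6.3}$$

The Ritz values after $k+p$ steps are the zeros of the $f$ that minimizes the norm of (6.3).

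Let $\tau\to\infty$, $\xi\to0$ and $(X,B,d_i/\tau)\to(I,B_0,i)$. Then $w(B)\to I$ and the $l_i(B)$ remain bounded. The least squares problem tends to that of minimizing $\|t\|^2+\|\chi(B_0)y\|^2$, which has full rank on the compact set $\mathcal Y$. Hence $t\to0$ and $\chi\to\chi_{\omega(y)}$, uniformly in $y$. It follows that

$$f(z)\to\chi_{\omega(y)}(z),\qquad\tau^{-p-1}f(\tau\zeta)\to\zeta^{p+1}\prod_{i=1}^{k-1}(1-\zeta/i),$$

uniformly on compact sets.

Close to this limit, $f$ has $p$ zeros of modulus less than $0.1$, a real zero $\theta\in(0.4,0.6)$, and $k-1$ zeros asymptotic to $\tau,\dots,(k-1)\tau$. Both selection rules take the first $p$ as shifts, and the filter $\psi$ tends to $\psi_{\omega(y)}$. The next starting vector has the coordinates

$$y^+=\frac{\psi(B)y}{\|\psi(B)y\|}\in\mathcal Y,\qquad\xi_i^+=\xi_i\,\frac{\|\psi(B)y\|}{\psi(d_i)} .$$

Since $\psi(d_i)\to\infty$, we have $0<|\xi_i^+|\le|\xi_i|$.

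The Ritz vector for $\theta$ is $(f/(z-\theta))(A)v_1$. Its norm tends to $\|\psi_\omega\|_\omega$, and the norm of (6.3) tends to $\|\chi_\omega\|_\omega$, where $\omega=\omega(y)$. The normalized residual of this Ritz pair is therefore at least $\frac12$. The pair is retained, and the residual of a retained pair cannot exceed $\|r\|$.

We have thus found $\xi_0>0$ and $\tau_0$ with the following property. If $\tau\ge\tau_0$ and $A$ is close enough to $A_0$, then the conditions

$$y\in\mathcal Y,\qquad0<|\xi_i|\le\xi_0$$

are preserved by each cycle and imply property 2.

Finally, choose a compact set $\mathcal V$ of measure at least $1-\eta$ on which the first $k-1$ coordinates are nonzero and the remaining block, normalized, is interior to $\mathcal Y$. Choose $\tau\ge\tau_0$ so large that $|\xi_i|<\xi_0/2$ on $\mathcal V$ when $A=A_0$. The conditions then hold on $\mathcal V$ for all $A$ in a neighborhood $\mathcal U$ of $A_0$. □

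*Remark 3:* The matrix $A_0$ has only $k+2p+2$ distinct eigenvalues. Without restarting, the Arnoldi process would therefore terminate within $2(k+p)+1$ steps. For $k=1$ we have $\|A_0\|=1$. For $k>1$ the norm is large, and the theorem asserts only that the $k$-th eigenvalue is missed.

## 7. Conclusions.

The convergence theorem for exact shifts in [18] does not extend to normal matrices, nor to almost every real matrix and starting vector. Theorem 4.6 shows more: with bounded storage, no way of selecting exact shifts converges for all normal matrices. A restarting method with that guarantee and a fixed storage bound must go beyond exact shifts.

The results have limits. Rounding errors, and deflation or locking triggered by a tolerance, are not modeled. The exponents in Corollary 4.9 are large, and we have not tried to optimize them. Section 5 excludes convergence of all $k$ retained values to the wanted ones, but it does not exclude temporary accuracy or convergence of only some of them. Theorem 6.2 keeps $k$ fixed, whereas library codes may adjust it during a run.

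It would be interesting to know whether Theorem 5.7 has a counterpart for a matrix with independent Gaussian entries and a random starting vector. Our proof uses normality to keep the shifts away from the outer eigenvalues, and it does not cover that case.
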